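# Regression using High Breakdown Scatter Matrices: Mixed Normal Limits and a Breakdown Threshold for Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression estimator based on the biweight S-estimator of location and scatter, without assuming that the S-functional is unique. For symmetric, strictly unimodal errors and nondegenerate carriers, the limit law is a mixture of normal laws, and the usual standard errors remain valid. We then describe all solutions for polynomial regression of degree $p\ge2$ with a uniform design and normal errors. There the estimator is asymptotically normal if and only if its breakdown point is at most a threshold $r_p$, where $1/(p+1)<r_p<\min\{1/2,\,3/(p+3)\}$ and $p\,r_p\to1$. Hence the 50% breakdown estimator already fails to be asymptotically normal in quadratic regression. Above the threshold the estimator retains only a random subinterval of the design, and its efficiency for the leading coefficient decays exponentially in $p$.

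**Keywords:** Arcsine Law, Mixed Normality, Orthogonal Polynomials, Polynomial Regression, S-Estimators.

## 1 Introduction

Let $z_i=(u_i^\top,y_i)^\top$, $i=1,\dots,n$, be i.i.d. observations from the linear model
$$y_i=\alpha+\beta^\top u_i+\varepsilon_i,$$
with errors independent of the $p$-dimensional carriers. An estimate $(\hat M,\hat S)$ of the location and scatter of the $z_i$ yields the regression estimate
$$\hat\beta=\hat S_{uu}^{-1}\hat S_{uy},\qquad \hat\alpha=\hat M_y-\hat\beta^\top\hat M_u. \tag{1.1}$$
Maronna and Morgenthaler (1986) inserted M-estimators in (1.1). Croux, Van Aelst and Dehon (2003) inserted S-estimators and proved Fisher consistency without elliptical symmetry of the carriers. Their motivating example was quadratic regression. Nordhausen and Tyler (2015) examined the role of the symmetry of the errors in this approach.

Fisher consistency determines the regression hyperplane. It does not determine $M_u$ and $S_{uu}$, which decide which observations receive weight. So we ask: which observations does the estimator use when it fits a polynomial to clean data?

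The existing theory does not answer this. Limit theorems for S-estimators concern a unique population solution (Lopuhaä 1989, Lopuhaä, Gares and Ruiz-Gazen 2023). The uniqueness theorems of Davies (1987) and Tatsuoka and Tyler (2000) require a joint density with strong symmetries, whereas polynomial carriers lie on a curve. Croux et al. (2003, Section 4) nevertheless state asymptotic normality for general carriers, and Leung, Zhang and Zamar (2016) build on that statement. Difficulties of other high breakdown fits with curvature have been reported by Cook, Hawkins and Weisberg (1992) and McKean, Sheather and Hettmansperger (1994).

We show that the general statement of asymptotic normality is false. It fails for the 50% breakdown biweight estimator in quadratic regression with a uniform design and normal errors. The reason is geometric. Shrinking an arc of the curve $(t,\dots,t^p)$ by a factor $c$ multiplies the determinant of its scatter by $c^{p(p+1)}$, while sliding the arc along the curve leaves the determinant unchanged. The S-estimator therefore prefers a short arc, and sampling noise decides where this arc lies.

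Section 2 introduces the functional. Section 3 gives the limit law for general carriers and justifies the usual standard errors without any uniqueness assumption. Section 4 describes the solutions for a uniform polynomial design and locates the threshold. Section 5 treats high degrees, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Functional

For $\zeta=(M,S)$, with $M\in\mathbb R^{p+1}$ and $S$ positive definite, put
$$d_\zeta^2(z)=(z-M)^\top S^{-1}(z-M),\qquad v_\zeta(z)=(1-d_\zeta^2(z))_+ .$$
Fix $0<r<1$ and let $h=1-r$. A *solution* at a distribution $P$ is a pair $\zeta$ that minimizes $\det S$ subject to
$$\int v_\zeta^3\,dP\ge h. \tag{2.1}$$
This is the S-functional with Tukey's biweight $\rho=(1-v^3)/6$. A different tuning constant only rescales $S$. In practice $r\le1/2$, and $r$ is then the nominal breakdown point.

Write $x=(1,u^\top)^\top$ and $\theta=(\alpha,\beta^\top)^\top$, and let $\theta(\zeta)$ be the coefficient vector obtained from $\zeta$ by (1.1). Then
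$$d_\zeta^2(z)=Q(u)+\frac{(y-x^\top\theta(\zeta))^2}{\sigma^2},\qquad \det S=\sigma^2\det S_{uu},$$
where $Q(u)=(u-M_u)^\top S_{uu}^{-1}(u-M_u)$ and $\sigma^2=S_{yy}-S_{yu}S_{uu}^{-1}S_{uy}$. The quantities $\theta(\zeta),M_u,S_{uu},\sigma$ can be varied independently.

Let $H$ be the distribution of $z$ and $F$ that of $\varepsilon$. We use the conditions of Croux et al. (2003), with unimodality understood in the strict sense.

**(F)** $F$ has an even density $f$ that is strictly decreasing on $(0,\infty)$.

**(G)** The distribution of $u$ gives mass less than $h$ to every hyperplane.

Let $\mathcal S$ be the set of solutions at $H$. We use two known facts. First, $\theta(\zeta)=\theta$ for every $\zeta\in\mathcal S$. This is Theorem 1 of Croux et al. (2003), whose proof applies to any solution. Second, every solution satisfies the first order conditions (Lopuhaä 1989)
$$Ev^3=h,\qquad E[v^2(z-M)]=0,\qquad E[v^2(z-M)(z-M)^\top]=\frac{\lambda(\zeta)}{p+1}\,S, \tag{2.2}$$
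where $\lambda(\zeta)=E[v_\zeta^2d_\zeta^2]>0$.

## 3 Asymptotic distribution

For $\zeta\in\mathcal S$ define
$$C(\zeta)=E\big[(v_\zeta^2-4v_\zeta\varepsilon^2/\sigma^2)\,xx^\top\big],\qquad D(\zeta)=E\big[v_\zeta^4\varepsilon^2xx^\top\big],\qquad V=C^{-1}DC^{-1}.$$
Let $\hat\zeta$ be any measurable choice of solution at the empirical distribution $H_n$, and put $\hat\theta=\theta(\hat\zeta)$. Let $\hat V$ be the version of $V$ computed from $H_n$, $\hat\zeta$ and the residuals. Thus $\hat V/n$ is the covariance estimate (4.2) of Croux et al. (2003).

**Theorem 1.** *Assume (F) and (G). The set $\mathcal S$ is nonempty and compact. Let $\mathbb G$ be the continuous centered Gaussian process on $\mathcal S$ with covariance $\mathrm{Cov}_H(v_\zeta^3,v_{\zeta'}^3)$. Then $\mathbb G(\zeta)/\lambda(\zeta)$ almost surely has a unique maximizer $\tau$, and*
$$\big(\hat\zeta,\ \sqrt n(\hat\theta-\theta),\ \hat V\big)\ \xrightarrow{d}\ \big(\tau,\ V(\tau)^{1/2}N,\ V(\tau)\big),$$
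*where $N\sim N(0,I_{p+1})$ is independent of $\tau$. Consequently:*

*(a) $\sqrt n\,\hat V^{-1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,I_{p+1})$.*

*(b) For a fixed vector $c\neq0$, $\sqrt n\,c^\top(\hat\theta-\theta)$ is asymptotically normal if and only if $c^\top V(\tau)c$ is almost surely constant.*

The appearance of a Gaussian process on the solution set is familiar from stochastic programming (Shapiro 1991). The special feature here is the independence of $\tau$ and $N$. The solution is selected by even functions of the errors, whereas the estimation error is driven by odd functions. Wald tests and confidence regions therefore keep their asymptotic level even when $\hat V$ has a random limit.

## 4 Polynomial regression

From now on $u=u(t)=(t,\dots,t^p)^\top$, where $t$ has a density on $[0,1]$. Condition (G) then holds automatically. We write $Q(t)$ for $Q(u(t))$ and call the closure of $\{t\in\mathbb R:Q(t)<1\}$ the *window* of $\zeta$. An observation outside the window receives weight zero, whatever its response.

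We need one more condition. It holds for normal, logistic, Laplace and Student errors.

**(F\*)** Condition (F) holds, $f$ is continuous on $\mathbb R$, and $s\mapsto\log f(e^s)$ is concave.

**Theorem 2.** *Let $t$ be uniform on $[0,1]$ and assume (F\*). There is a number $\ell_p\in(1,\infty]$, depending only on $p$ and $F$, such that the following holds with $r_p=1-1/\ell_p$.*

*(a) If $r\le r_p$, the solution is unique and $\hat\theta$ is asymptotically normal.*

*(b) If $r>r_p$, put $L=h\ell_p<1$. Then $\mathcal S=\{\zeta_a:0\le a\le1-L\}$. These solutions have a common $\sigma$ and satisfy $Q_a(t)=Q_0(t-a)$, and the window of $\zeta_a$ is $[a,a+L]$. The estimated coefficient of $t^p$ is asymptotically normal. None of the other $p$ estimated coefficients is.*

*Moreover $\ell_1=\infty$, and $\ell_p<\infty$ for every $p\ge2$.*

Straight line regression is thus always in case (a). In case (b) the window excludes a fraction $1-L=(r-r_p)/(1-r_p)$ of the design, although the data contain no outliers. The next theorem shows that this happens at the breakdown points used in practice.

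**Theorem 3.** *For normal errors and every $p\ge2$,*
$$\frac1{p+1}<r_p<\min\Big\{\frac12,\ \frac3{p+3}\Big\}.$$
*Furthermore $p\,r_p\to1$ as $p\to\infty$.*

For a uniform design and normal errors, the 50% breakdown estimator is therefore asymptotically normal only when $p=1$. The 25% version recommended by Croux et al. (2003) is asymptotically normal for $p\le3$, and is not for $p\ge9$.

**Remark:** The number $1/(p+1)$ is also the classical upper bound for the breakdown point of monotone M-estimators of scatter in dimension $p+1$ (see Maronna, Martin and Yohai 2006). In this model the biweight S-estimator can exceed that bound only by a factor $1+o(1)$ without losing asymptotic normality. For $p=2$ the effect appears to be small: a rough quadrature, not used in the proofs, suggests $r_2\approx0.48$.

## 5 Efficiency and position of the window

At a multivariate normal distribution, the efficiency of the biweight S-estimator tends to one as the dimension grows (Rocke 1996). Polynomial carriers behave in the opposite way. Index the coefficients by $0,\dots,p$, let $V^{LS}$ be the asymptotic covariance matrix of least squares, and put
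$$e_p(\zeta)=V^{LS}_{pp}/V(\zeta)_{pp}.$$
By Theorem 1, this is the efficiency for the leading coefficient given $\tau=\zeta$.

**Theorem 4.** *Let the errors be normal, fix $0<r\le1/2$, and let $p\to\infty$.*

*(a) Suppose that $t$ has a fixed density on $[0,1]$ that is bounded away from zero. Let $J<1$ be the length of a shortest interval of probability $1-r$. Then*
$$\limsup_{p\to\infty}\ \sup_{\zeta\in\mathcal S}e_p(\zeta)^{1/p}\le J^2.$$

*(b) For the uniform design, $e_p$ is constant on $\mathcal S$ and $e_p^{1/p}\to(1-r)^2$.*

*(c) For the uniform design, write $\tau=\zeta_a$. Then $a/(1-L)$ converges in distribution to the arcsine law on $[0,1]$.*

For $r=1/2$ we always have $J\le1/2$. The efficiency of the 50% estimator is therefore at most $(1/4+o(1))^p$ for every design in (a), and the uniform design attains this rate. By (c), at high degree the window is more likely to lie near an end of the design than near its middle.

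## 6 Conclusions

Under (F) and (G), regression based on the biweight S-estimator is root-$n$ consistent and its sandwich standard errors are valid, but its limit law need not be normal. For uniform polynomial designs and errors satisfying (F\*), normality is lost exactly when the window becomes shorter than the design. With normal errors this occurs at a breakdown point asymptotic to $1/p$. A block of rejected observations at the end of a polynomial design is therefore not, by itself, evidence of contamination.

The results concern global minimizers and the biweight loss, with $n\to\infty$ at fixed $p$. The exact threshold is established for the uniform design only. For other designs Theorem 1 applies, and so does Theorem 4(a) under its conditions, but we have not described $\mathcal S$.

## Appendix

By regression equivariance we take $\theta=0$ throughout, so that $y=\varepsilon$. When the errors are normal, we take their variance to be one.

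**Proof of Theorem 1:** *Compactness and consistency.* By (F) and (G), every hyperplane has $H$-mass less than $h$. A compactness argument then gives $\delta>0$ such that every slab of width $\delta$ has mass less than $h-\delta$. Choose a ball of mass greater than $1-h+\delta$.

An ellipsoid $\{d_\zeta<1\}$ satisfying (2.1) has mass at least $h$. It therefore meets this ball and has width at least $\delta$ in every direction. Some fixed $\zeta$ satisfies (2.1) strictly, which bounds the minimal determinant. Hence the minimization can be restricted to a compact set. By the Glivenko–Cantelli theorem for slabs, the same compact set works for $H_n$, almost surely for large $n$.

On compact parameter sets, $v_\zeta^3(z)$ and its first two parameter derivatives are bounded and Lipschitz in $\zeta$, uniformly in $z$. These classes, and those defining $\hat V$, are therefore Donsker (van der Vaart 1998, Example 19.7). We write $\mathbb G_n=\sqrt n(H_n-H)$.

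Put $\zeta^s=(M,e^sS)$, so that $\partial_sv^3_{\zeta^s}=3v_{\zeta^s}^2d_{\zeta^s}^2$. Every limit point of $\hat\zeta$ is feasible at $H$. For $\zeta\in\mathcal S$ and $s>0$, the pair $\zeta^s$ is eventually feasible at $H_n$. So all limit points lie in $\mathcal S$. If $\bar\zeta$ denotes a point of $\mathcal S$ nearest to $\hat\zeta$, then $\hat\zeta-\bar\zeta\to0$ almost surely.

*Selection of the solution.* Write $\hat\zeta=\tilde\zeta^{\hat s}$, where $\tilde\zeta$ has the minimal determinant of the population problem. Then $\hat s\to0$. A pair with minimal determinant cannot satisfy the constraint strictly, since it could otherwise be shrunk. Hence
$$Hv^3_{\tilde\zeta}\le h\le H_nv^3_{\hat\zeta},\qquad H_nv^3_{\zeta^{\hat s}}\le h=Hv_\zeta^3\quad(\zeta\in\mathcal S).$$
Expanding both relations in $\hat s$ and using asymptotic equicontinuity gives
$$\sup_{\zeta\in\mathcal S}\frac{\mathbb G_nv^3_\zeta}{\lambda(\zeta)}+o_P(1)\ \le\ -3\sqrt n\,\hat s\ \le\ \frac{\mathbb G_nv^3_{\bar\zeta}}{\lambda(\bar\zeta)}+o_P(1). \tag{A.1}$$

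A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all its increments between distinct points have positive variance (Kim and Pollard 1990, Lemma 2.6). Suppose that $v_\zeta^3/\lambda(\zeta)-v_{\zeta'}^3/\lambda(\zeta')$ is almost surely constant. The constant is zero, as large values of $|y|$ show. Taking means gives $\lambda(\zeta)=\lambda(\zeta')$. Thus $v_\zeta=v_{\zeta'}$ almost surely, and (2.2) gives $\zeta=\zeta'$. So $\tau$ is well defined.

*Expansion of $\hat\theta$.* We have $C(\zeta)=E[\partial_y(yv^2)\,xx^\top]$. By (F), $F$ is a mixture of uniform laws on intervals $(-b,b)$, and the mixing law charges every interval of $(0,\infty)$. The average of $\partial_y(yv^2)$ over $(-b,b)$ is $v^2(u,b)$. Hence $E[\partial_y(yv^2)\mid u]$ is nonnegative, and it is positive when $Q(u)<1$. The set $\{Q<1\}$ has mass at least $h$, so (G) shows that $C(\zeta)$ is positive definite. The same holds for $D(\zeta)$.

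The determinant does not involve $\theta(\zeta)$. Therefore $\hat\theta$ maximizes $H_nv^3$ when the other parameters are fixed, and $H_n[v_{\hat\zeta}^2(y-x^\top\hat\theta)x]=0$. By symmetry, $H[v_\zeta^2yx]=0$ whenever $\theta(\zeta)=0$. Expansion in $\hat\theta$ alone, followed by equicontinuity, yields
$$\sqrt n\,\hat\theta=C(\bar\zeta)^{-1}\mathbb G_n[v_{\bar\zeta}^2yx]+o_P(1),\qquad \hat V=V(\bar\zeta)+o_P(1). \tag{A.2}$$

On $\mathcal S$, the functions $v_\zeta^3$ are even in $y$ and the functions $v_\zeta^2yx$ are odd. The two empirical processes thus converge jointly to independent Gaussian processes. Together with $\bar\zeta$ they form a tight sequence. By (A.1), in any subsequential limit $\bar\zeta$ becomes the maximizer $\tau$. Now (A.2) gives the joint limit, and (a) follows.

Finally, put $U=c^\top V(\tau)c$. The limit in (b) has second moment $EU$ and fourth moment $3EU^2$. It is thus normal exactly when $U$ is constant. □

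The proof of Theorem 2 rests on two lemmas. Let $\Lambda=dt\otimes F$. For $R>1$, let $\mathcal P(R)$ be the problem of minimizing $\det S$ subject to
$$\int_{[0,R]\times\mathbb R}v^3\,d\Lambda\ge1.$$
Affine maps of $t$ act affinely on $z$. Translations and reflections preserve $\det S$, and dilation by $c$ multiplies it by $c^{p(p+1)}$. Thus $\mathcal P(R)$ is the problem for the uniform design with $h=1/R$, dilated by $R$.

Let $g$ be a probability density with respect to $\Lambda$, with bounded support and with $\|g\|:=\|g\|_{L^{3/2}(\Lambda)}<1$. Let $\Sigma(g)$ be the covariance matrix of $z$ under $g$, and put
$$\Psi(g)=\Big(\frac{p+1}{1-\|g\|}\Big)^{p+1}\det\Sigma(g).$$
The first lemma is a variational form of the usual reweighting description of S-estimators.

**Lemma 1.** *The minimum in $\mathcal P(R)$ equals the minimum of $\Psi$ over densities carried by $[0,R]\times\mathbb R$. The relation $g\propto v_\zeta^2\,1_{[0,R]}(t)$ is a bijection between the solutions and the minimizers.*

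**Proof of Lemma 1:** Given $g$, let $\zeta_g$ consist of the mean of $z$ under $g$ and the matrix $(p+1)\Sigma(g)/(1-\|g\|)$. Its determinant is $\Psi(g)$, and $\int d^2g\,d\Lambda=1-\|g\|$. Hölder's inequality on $[0,R]\times\mathbb R$ gives
$$\|v\|_3\,\|g\|\ge\int vg\,d\Lambda\ge1-\int d^2g\,d\Lambda=\|g\|.$$
So $\zeta_g$ is feasible.

Conversely, let $\zeta$ be a solution. With all integrals over $[0,R]\times\mathbb R$, put $\lambda=\int v^2d^2\,d\Lambda$ and $W=\int v^2\,d\Lambda=1+\lambda$. The density $g=v^2/W$ has $\|g\|=1/W$, and (2.2) gives $\zeta_g=\zeta$. The minima therefore agree. If $g$ is any minimizer, then $\zeta_g$ is a solution, so $\|v\|_3=1$. Equality in Hölder's inequality forces $g\propto v^2$. □

The next lemma exhibits a hidden convexity. It resembles displacement interpolation (McCann 1997), but takes geometric means of the derivatives of quantile functions.

**Lemma 2.** *Assume (F\*). For $i=0,1$, let $g_i$ be a minimizer for $\mathcal P(R_i)$ whose $t$-marginal has a support of measure $L_i$. For $0<\kappa<1$ there is a density $g_\kappa$, with $t$-marginal carried by $[0,L_0^{1-\kappa}L_1^\kappa]$, such that*
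$$\Psi(g_\kappa)\le\Psi(g_0)^{1-\kappa}\Psi(g_1)^\kappa.$$
*If equality holds, then the two supports are intervals and $g_1$ is a translate of $g_0$ in $t$.*

**Proof of Lemma 2:** Abbreviate $A_0^{1-\kappa}A_1^\kappa$ by $[A_i]$. Let $X_i(s)$ be the quantile function of $t$ under $g_i$. The marginal density is positive and continuous on finitely many open intervals and vanishes almost everywhere else. So $X_i$ is piecewise $C^1$, with a jump for each gap in the support. Let $Y_i(s,\cdot)$ be the quantile function of $|y|$ given $t=X_i(s)$. It is $C^1$ on $(0,1)$ and starts at zero. Define
$$X(s)=\int_0^s[X_i'],\qquad Y(s,w)=\int_0^w[\partial_wY_i(s,\cdot)].$$
By Hölder's inequality, $X(1)\le[L_i]$ and
$$X(s')-X(s)\le[X_i(s')-X_i(s)]\quad(s<s'),\qquad Y\le[Y_i]. \tag{A.3}$$

Let $g_\kappa$ be the density of $(X(s),\pm Y(s,w))$, where $s,w$ are independent uniform variables and the sign is fair and independent. Its value at that point is
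$$\{2X'\,\partial_wY\,f(Y)\}^{-1},$$
and the same formula holds for each $g_i$. By (F\*), $f(Y)\ge f([Y_i])\ge[f(Y_i)]$. Hence $g_\kappa\le[g_i]$ as functions of $(s,w)$. Since $\|g\|^{3/2}=\iint g^{1/2}\,ds\,dw$, Hölder's inequality and the inequality of the means give
$$1-\|g_\kappa\|\ \ge\ 1-\big[\|g_i\|\big]\ \ge\ \big[1-\|g_i\|\big]. \tag{A.4}$$

Heine's formula for a moment determinant (Szegő 1975, Section 2.2) gives
$$\det\Sigma(g_\kappa)=\frac{EY^2}{(p+1)!}\ E\prod_{0\le j<k\le p}\big(X(s_j)-X(s_k)\big)^2,$$
with $s_0,\dots,s_p$ independent and uniform. By (A.3) and Hölder's inequality this is at most $[\det\Sigma(g_i)]$. Together with (A.4), this proves the inequality.

If equality holds, it holds at every step. Equality almost everywhere in the first part of (A.3) excludes jumps and gives $X_0'=cX_1'$. Equality in the bound for $EY^2$ gives $Y_0=c'Y_1$. Equality in (A.4) gives $\|g_0\|=\|g_1\|$, and then $g_0=g_1$ as functions of $(s,w)$. Thus $cc'f(c'Y_1)=f(Y_1)$. Letting $w\to0$ yields $cc'=1$. Since $f$ is strictly decreasing, $c'=c=1$. □

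**Proof of Theorem 2:** Take $R_0=R_1=R$ in Lemma 2. Then $g_\kappa$ is admissible, so equality holds. The minimizers for $\mathcal P(R)$ are therefore exactly the translates within $[0,R]$ of a single density. Its $t$-support is an interval of some length $L(R)>1$. By reflection, this density is symmetric about the midpoint of the interval.

Suppose that $L(R_0)<R_0$ for some $R_0$. For any $R_1$, the density $g_\kappa$ is admissible for $\mathcal P(R_0)$ when $\kappa$ is small. Hence
$$\Psi(g_0)\le\Psi(g_\kappa)\le\Psi(g_0)^{1-\kappa}\Psi(g_1)^\kappa,$$
and so $\Psi(g_0)\le\Psi(g_1)$. Thus $g_0$ is a minimizer on every bounded interval that contains its $t$-support. By Lemma 1, this support is the whole window of $\zeta_{g_0}$. Comparing minimizers for a large $R$ shows that all such $R_0$ give the same value of $L(R_0)$. Call it $\ell_p$, and put $\ell_p=\infty$ if there is no such $R_0$. Then
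$$L(R)=\min(R,\ell_p).$$
Dilating back gives the description of $\mathcal S$. Theorem 1 then gives (a).

Let $p\ge2$ and suppose that $L(R)=R$. The ellipsoid $\{Q\le1\}$ contains the simplex with vertices $u(jR/p)$, $j=0,\dots,p$. So $\det S_{uu}\ge cR^{p(p+1)}$, with $c>0$ independent of $R$. The constraint gives $2\sigma f(0)R\ge1$, and hence $\det S\ge c'R^{p(p+1)-2}$. The minimum is nonincreasing in $R$, so this is impossible for large $R$. Therefore $\ell_p<\infty$.

Suppose that $\ell_1<\infty$, and take $R$ large. Replacing $Q(t)$ by $Q(t/2)$ and $\sigma$ by $\sigma/2$ preserves the determinant. It changes the constraint integral to $\iint v^3f(y/2)\,dy\,dt>1$, which contradicts minimality. So $\ell_1=\infty$.

It remains to prove the distributional claims in (b). The functions $v_{\zeta_a}^3$ are distinct and have the same mean and variance, and $\lambda(\zeta_a)$ is constant. By the Cauchy–Schwarz inequality, $a\mapsto\mathrm{Cov}(v^3_{\zeta_a},v^3_{\zeta_{a_0}})$ has its unique maximum at $a_0$. This function belongs to the Cameron–Martin space of $\mathbb G$, and hence to the support of its law. It follows that the support of $\tau$ is all of $\mathcal S$.

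Write $x(t+a)=B_ax(t)$, where $(B_a)_{ij}=\binom ija^{i-j}$ for $i\ge j$. Then $V(\zeta_a)=B_{-a}^\top V(\zeta_0)B_{-a}$. Its $(j,j)$ entry is a polynomial in $a$ of degree exactly $2(p-j)$. Now apply Theorem 1(b). □

For Theorem 3, let the errors be normal, $p\ge2$ and $\ell=\ell_p$. Take the solution of $\mathcal P(R)$ for large $R$ and translate its window to $[-\ell/2,\ell/2]$, so that $Q$ is even. Any pair with $\theta(\zeta)=0$ and a nonempty window can be dilated to satisfy the constraint with equality. Our solution therefore maximizes, among such pairs, the dilation invariant ratio
$$\Big(\int v^3\,d\Lambda\Big)^{p(p+1)}\Big/\det S. \tag{A.5}$$
Differentiating along $\zeta^s$ gives $\lambda=1/(3p)$, so that $W=\int v^2d\Lambda=1+1/(3p)$. By (2.2), the covariance matrix of $z$ under $v^2/W$ is $qS$, where
$$q=\frac1{(p+1)(3p+1)}.$$
Put
$$\omega(t)=\int v^2\,dF,\qquad\Phi(t)=\int v^3\,dF,\qquad\chi=\Phi^{1/3},\qquad\mu=\sigma^{-2}.$$

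Let $(t_0,\dots,t_p)$ have density proportional to $\prod_{j<k}(t_j-t_k)^2\prod_j\omega(t_j)$, and put $s(t)=P(t_0>t)$. The next lemma says that $\Phi$ is the density of a uniformly chosen point between $t_0$ and $t_1$. Its proof uses the differentiation behind the loop equations of random matrix theory (see Johansson 1998).

**Lemma 3.** *The density of $t_0$ is $3p\,\omega\,(Q+q)$, and*
$$\Phi(t)=2E\,\frac{1\{t_1<t<t_0\}}{t_0-t_1}. \tag{A.6}$$
*Consequently, with $s=s(t)$, and for every interval $I$,*
$$\Phi(t)\ge\frac{2s(1-s)}{\ell},\qquad \Phi(t)\ge\frac{4p\,s(1-s)^2}{(p+1)\ell},\qquad P(t_0\in I)^2\le|I|+\frac1p. \tag{A.7}$$

**Proof of Lemma 3:** Let $P_0,\dots,P_p$ be the orthonormal polynomials for $\omega/W$. Put $K(t,t')=\sum_jP_j(t)P_j(t')$ and $K(t)=K(t,t)$. Under $\omega/W$, the vector $u$ has mean $M_u$ and covariance $qS_{uu}$, so $K=1+Q/q$. With respect to $\omega/W$ and its product, $t_0$ and $(t_0,t_1)$ have densities
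$$\frac{K(t)}{p+1}\qquad\text{and}\qquad\frac{K(t)K(t')-K(t,t')^2}{p(p+1)} \tag{A.8}$$
(Deift 1999, Chapter 5). Since $qW(p+1)=1/(3p)$, the first claim follows.

The function $K(t_0)$ is proportional to the integral of $\prod_{j<k}(t_j-t_k)^2\prod_{j\ge1}\omega(t_j)$ over $t_1,\dots,t_p$. Differentiating gives
$$\frac{Q'}{Q+q}(t_0)=\frac{K'}{K}(t_0)=2p\,E\Big[\frac1{t_0-t_1}\,\Big|\,t_0\Big].$$
As $\Phi'=-3\omega Q'$, integration over $(t,\infty)$ yields $\Phi(t)=2E[1\{t_0>t\}/(t_0-t_1)]$. The expectation converges absolutely, because the density contains the factor $(t_0-t_1)^2$. The part with $t_1>t$ vanishes by antisymmetry. This proves (A.6).

For an interval $I$, the matrix $A=\big(\int_IP_jP_k\,\omega/W\big)_{j,k}$ has eigenvalues in $[0,1]$ and trace $(p+1)P(t_0\in I)$. Thus $(\operatorname{tr}A)^2/(p+1)\le\operatorname{tr}A^2\le\operatorname{tr}A$, and (A.8) gives
$$P(t_0\in I)^2-1/p\ \le\ P(t_0,t_1\in I)\ \le\ P(t_0\in I)^2.$$
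By (A.6), $P(t_0,t_1\in I)\le\int_I\Phi\le|I|$. This proves the third inequality in (A.7). We also obtain $P(t_1<t<t_0)\ge s(1-s)$, and the first inequality follows from $t_0-t_1\le\ell$.

Finally, (A.8), the symmetry of $\omega$ and the identity $\int K(t,t')^2\omega(t')\,dt'/W=K(t)$ give $|E[t_1\mid t_0]|\le\ell/(2p)$. Hence
$$E[(t_0-t_1)1\{t_1<t<t_0\}]=E[(t_0-t_1)1\{t_0>t\}]\le\frac{\ell}{2}\Big(1+\frac1p\Big)s.$$
The second inequality in (A.7) now follows from (A.6) and the Cauchy–Schwarz inequality. □

**Lemma 4.** *Put $m=3p(p+1)$. Then $\mu(m-6)(1+9\mu)\le1+6\mu$, and in particular $\mu\le1/(m-6)$. Wherever $Q<1$,*
$$\chi\ge1-Q-\mu,\qquad \omega\ge\chi^2(1+7\mu/\chi)^{-1/6}.$$

**Proof of Lemma 4:** Put $I_j=\int(\mu y^2)^jv^2\,d\Lambda$ and $I_j^*=\int(\mu y^2)^jv^3\,d\Lambda$. Then $I_0^*=1$ and $I_1=qW=1/m$. Gaussian integration by parts gives
$$I_1^*=\mu(1-6/m),\qquad I_2^*=\mu(3I_1^*-6I_2).$$
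From $I_2^*\le I_2$ we get $I_2\ge3\mu I_1^*/(1+6\mu)$. Since $v\le1-\mu y^2$ on $\{v>0\}$, we also have $I_1^*\le I_1-I_2$. Combining these proves the first claim. The bound for $\chi$ is Jensen's inequality.

Let $\psi(\nu)=E(1-\nu y^2)_+^2$. We claim that $\psi(\nu)^{-2}\le1+7\nu$ for all $\nu>0$. For $\nu\le0.18$, Jensen's inequality gives $\psi^{-2}\le(1-\nu)^{-4}\le1+7\nu$. For $\nu\ge0.18$ it gives
$$\psi(\nu)=\frac1{\sqrt{2\pi\nu}}\int_{-1}^1(1-w^2)^2e^{-w^2/(2\nu)}\,dw\ \ge\ \frac{16}{15}\,\frac{e^{-1/(14\nu)}}{\sqrt{2\pi\nu}}.$$
With $b=1/(7\nu)\le0.8$, this yields $\psi^{-2}\le7\nu\cdot0.79\,e^b\le7\nu(1+b)=1+7\nu$. In each range the last inequality compares a convex function with a linear one, so it suffices to check the endpoints.

Put $a=1-Q$, so that $a\ge\chi$. We have $\omega=a^2\psi(\mu/a)$ and $\Phi\le a\omega$. Hence $\omega^3\ge\Phi^2\psi(\mu/a)\ge\chi^6(1+7\mu/\chi)^{-1/2}$. □

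**Proof of Theorem 3:** We must show that $1+1/p<\ell<\min(2,1+3/p)$ and that $p(\ell-1)\to1$. Hölder's inequality gives $W\le\ell^{1/3}$. Thus $\ell\ge(1+1/(3p))^3>1+1/p$.

*Upper bound for $p\ge3$.* The integral of $1-\Phi=(1-\chi)(1+\chi+\chi^2)$ over the window is $\ell-1$. We bound $1-\chi$ by $(Q+q)+(\mu-q)_+$ and change variables from $t$ to $s$ by Lemma 3. By symmetry,
$$\ell-1\le\frac2{3p}\int_0^{1/2}\frac{1+\chi+\chi^2}{\omega}\,ds+3\ell(\mu-q)_+. \tag{A.9}$$
Lemma 4 gives $\mu\le1/30$ and
$$\mu-q\le\frac{p+7}{(m-6)(m+p+1)}\le\frac1{40p}.$$
It also bounds the integrand in (A.9) by the decreasing function
$$\Gamma(\chi)=\frac{1+\chi+\chi^2}{\chi^2}\Big(1+\frac7{30\chi}\Big)^{1/6}.$$
Put $k=\max(1,\ell/2)$ and $\chi_0=(3s(1-s)^2/2)^{1/3}$. By (A.7), $\chi\ge k^{-1/3}\chi_0$. Hence $\Gamma(\chi)\le k^{13/18}\Gamma(\chi_0)\le k\,\Gamma(\chi_0)$.

Substitute $s=w^3/(1+w^3)$. Then $\chi_0=cw/(1+w^3)$ with $c=(3/2)^{1/3}$, and
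$$2\int_0^{1/2}\Gamma(\chi_0)\,ds=\frac6{c^2}\int_0^1(1+\chi_0+\chi_0^2)\Big(1+\frac7{30\chi_0}\Big)^{1/6}dw. \tag{A.10}$$
We have $\int_0^1\chi_0\,dw=c\,(\pi/\sqrt3-\log2)/3<0.428$ and $\int_0^1\chi_0^2\,dw=c^2/6<0.219$. Since $(1+b)^{1/6}\le1+b/6$, the terms $\chi_0+\chi_0^2$ contribute at most
$$0.428+0.219+\tfrac7{180}\cdot1.428<0.703$$
to the last integral in (A.10). For the remaining term, Jensen's inequality for the density $\frac56w^{-1/6}$ gives the bound
$$\int_0^1w^{-1/6}\big(w+0.204(1+w^3)\big)^{1/6}dw\le\frac65\Big(\frac5{11}+0.204\cdot\frac{28}{23}\Big)^{1/6}<1.132.$$
So (A.10) is less than $4.58\cdot1.835<8.5$. Now (A.9) gives
$$\ell-1<\Big(\frac{8.5}3+0.15\Big)\frac kp<\frac{3k}p.$$
If $\ell\ge2$, this implies $\ell-1<\ell/2$, a contradiction. Hence $k=1$ and $\ell<1+3/p\le2$.

*Upper bound for $p=2$.* Dilate $t$ so that $\omega/W$ becomes a density of variance one, and let $\gamma$ be the variance of $t^2$ under it. The orthonormal polynomials are $1$, $t$ and $(t^2-1)/\sqrt\gamma$. Since $q=1/21$,
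$$Q(t)=\frac1{21}\Big(t^2+\frac{(t^2-1)^2}{\gamma}\Big).$$
The window is $[-\sqrt T,\sqrt T]$, where $1<T<21$ and $\gamma=(T-1)^2/(21-T)$, an increasing function of $T$. After the dilation, $\int v^3d\Lambda=2\sqrt T/\ell$ and $\det S=441\gamma/\mu$.

We compare the solution, in (A.5), with the pair that has $\gamma=1$, $T=5$ and the same $\mu$. For that pair $\int v^3d\Lambda=2\sqrt5\,A$, where
$$A=\int_0^1E\big(a(w)-\mu y^2\big)_+^3\,dw,\qquad a(w)=\tfrac5{21}(4+w^2-5w^4).$$
Lemma 4 reads $108\mu^2+6\mu\le1$, so $\mu<\mu_0=0.0725$. The integrals of $a$, $a^2$ and $a^3$ over $[0,1]$ are $0.79365$, $0.69251$ and $0.62452$, to five decimals. Replacing $\mu$ by $\mu_0$ and dropping the positive part gives
$$A\ge\int_0^1\big(a^3-3\mu_0a^2+9\mu_0^2a-15\mu_0^3\big)\,dw>0.505.$$
Maximality of (A.5) gives $T^3/(\gamma\ell^6)\ge125A^6$. Since $125\cdot1.01^6>132$, we obtain
$$\Big(\frac\ell2\Big)^6<\frac{\eta(T)}{132},\qquad \eta(T)=\frac{T^3}\gamma=\frac{T^3(21-T)}{(T-1)^2}. \tag{A.11}$$

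We now show that $2.4\le T\le\sqrt{41}$. Suppose that $T<2.4$. Then $\gamma<0.1054$, so $Q(0)>0.45$ and $\Phi(0)<0.55^3<1/6$. The first inequality in (A.7), with $s=1/2$, gives $\ell>3$. On the other hand, $Q(0)\le1$ gives $\gamma\ge1/21$, so $\eta(T)<291$. Then (A.11) gives $\ell<3$, a contradiction.

Suppose that $T>\sqrt{41}$, which means that $\gamma>2$. Then $Q'(t)/t$ is positive and increasing in $|t|$. The ratio $\omega/\int v\,dF$ equals $1-Q$ times the mean of $1-w^2$ under the density on $(-1,1)$ proportional to $(1-w^2)e^{-(1-Q)w^2/(2\mu)}$. This ratio increases with $1-Q$. Therefore
$$U(t)=-\frac{\omega'(t)}{t\,\omega(t)}=\frac{2Q'(t)}{t}\,\frac{\int v\,dF}{\omega}$$
increases with $|t|$. Under the probability density proportional to $t^2\omega$, we have $Et^2=\gamma+1$. Integration by parts gives $EU=1$ and $E[t^2U]=3$. Chebyshev's association inequality yields $3\ge\gamma+1$, again a contradiction.

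The derivative of $\eta$ has the sign of $(2T-7)(9-T)$. Its maximum on $[2.4,\sqrt{41}]$ is thus attained at an endpoint. Both endpoint values are below $131.3$, so (A.11) gives $\ell<2$.

*The limit.* We first show that, for each $0<\delta<1/4$,
$$\sup\{Q(t):|t|\le\ell/2-\delta\}\to0\qquad(p\to\infty). \tag{A.12}$$
The polynomial $Q$ has degree $2p$ and is bounded by one on the window. Bernstein's inequality gives $|Q'|\le2p/\delta$ on the interval in (A.12). Since $Q\le1-\Phi$ on the window, the integral of $Q$ over the window is at most $\ell-1$, which tends to zero.

Fix $0<\epsilon<1/8$. For large $p$, $Q<\epsilon$ somewhere in the interval in (A.12). If $Q$ also reaches $2\epsilon$ there, then $\epsilon\le Q\le2\epsilon$ on some interval $I$ of length $\epsilon\delta/(2p)$. On $I$ we have $\omega\ge(1-Q-\mu)^2\ge1/3$, so the density of $t_0$ is at least $p\epsilon$. Thus $P(t_0\in I)\ge\epsilon^2\delta/2$. For large $p$ this contradicts the third inequality in (A.7), which proves (A.12).

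The same inequality gives $\ell/2-t\ge s(t)^2-1/p$. For fixed $s\in(0,1/2)$, (A.12) and $\mu\to0$ therefore give $\chi\to1$ and $\omega\to1$. The integrand in (A.9) tends to $3$ and is dominated by $\Gamma(\chi_0)$. Since $p\mu\to0$, we obtain $\limsup p(\ell-1)\le1$. The lower bound on $\ell$ completes the proof. □

**Proof of Theorem 4:** For normal errors, integration by parts gives $C=E[v^2y^2xx^\top]$. Put $B=E[1\{Q<1\}xx^\top]$. The matrix Cauchy–Schwarz inequality for the vectors $v^2yx$ and $1\{Q<1\}yx$ gives $CD^{-1}C\le B$. Also $D\le C$. Hence
$$B^{-1}\le V\le C^{-1}. \tag{A.13}$$
For a moment matrix $A=\int xx^\top d\nu$, the number $1/(A^{-1})_{pp}$ is the minimum of $\int P^2d\nu$ over monic polynomials $P$ of degree $p$. For Lebesgue measure on an interval $I$, the minimum is attained by a Legendre polynomial and equals
$$c_p|I|^{2p+1},\qquad c_p=(2p+1)^{-1}\binom{2p}p^{-2}\ge\frac{16^{-p}}{2p+1}. \tag{A.14}$$

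(a) Fix $J'>J$ and an interval $I$ of length $J'$ with probability greater than $h$. Let $T_j$ be the Chebyshev polynomial of $I$. It is bounded by one on $I$ and has leading coefficient $(4/J')^j/2$. Take $Q=(\delta/p)\sum_{j=1}^pT_j^2$ and $\sigma=\sigma_0$. This pair satisfies (2.1) for small $\delta$ and large $\sigma_0$, both independent of $p$. Its determinant is $\sigma_0^2(4p/\delta)^p(J'/4)^{p(p+1)}$.

Every solution has $P(|y|<\sigma)\ge h$, which bounds $\sigma$ from below. So every solution satisfies
$$(\det S_{uu})^{1/(p+1)}\le c\,p\,(J'/4)^p,$$
with $c$ independent of $p$.

The Cholesky decomposition of $S_{uu}$ gives $Q=\sum_{j=1}^pR_j^2/s_j^2$, where $R_j$ is monic of degree $j$ and $\prod_js_j^2=\det S_{uu}$. Put $R_0=s_0=1$. Since $\prod_{j=0}^ps_js_{p-j}=\det S_{uu}$, some $j$ satisfies $s_js_{p-j}\le(\det S_{uu})^{1/(p+1)}$. The polynomial $R_jR_{p-j}$ is monic of degree $p$ and is bounded by $s_js_{p-j}$ on the window. By (A.13),
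$$1/V_{pp}\le c^2p^2(J'/4)^{2p}.$$
The design density is bounded below, so $1/V^{LS}_{pp}$ is at least a constant times $c_p$. By (A.14), $e_p=O(p^3(J')^{2p})$ uniformly on $\mathcal S$. Now let $J'\downarrow J$.

(b) Constancy on $\mathcal S$ was shown in the proof of Theorem 2. For large $p$ we are in case (b) of that theorem, and $L=h\ell_p\to h$. Fix a small $\delta>0$. By (A.12),
$$E[v^2y^2\mid t]\ge1-2Q-6\mu\ge1/2$$
on an interval of length $h-\delta$, for large $p$. Then (A.13) and (A.14) give $e_p\ge(h-\delta)^{2p+1}/2$. Combine this with (a), where $J=h$.

(c) Let $\mathbb W$ be white noise with intensity $\Lambda$ on $[0,1]\times\mathbb R$. We may take $\mathbb G(\zeta_a)=\mathbb W(v^3_{\zeta_a})-h\,\mathbb W(1)$, so that $\tau$ maximizes $\mathbb W(v^3_{\zeta_a})$. With the Brownian motion $\mathbb B(a)=\mathbb W(1\{t\le a\})$, write
$$\mathbb W(v^3_{\zeta_a})=\mathbb B(a+L)-\mathbb B(a)+Z(a).$$
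The remainder satisfies $\operatorname{Var}Z(a)\le L-h=O(1/p)$. For each $y$, the function $t\mapsto v^3$ has at most $2p$ monotone pieces, and hence total variation at most $2p$. It follows that $\operatorname{Var}(Z(a)-Z(a'))=O(p|a-a'|)$. Dudley's entropy bound gives
$$E\sup_a|Z(a)|=O\big(\sqrt{(\log p)/p}\big).$$

Since $L>1/2$, the process $\{\mathbb B(a+L)-\mathbb B(L)\}-\mathbb B(a)$ on $[0,1-L]$ is the difference of two independent Brownian motions. Moreover $1-L\to r>0$. After centering and rescaling to $[0,1]$, the process being maximized thus converges weakly to Brownian motion. The maximizer of Brownian motion is almost surely unique and follows Lévy's arcsine law. The continuous mapping theorem completes the proof. □
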